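\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{A Complete Recipe for Contractive Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) can be made contractive by clipping the singular values of their weights. The conditions behind this recipe are only sufficient, and they exclude many contractive layers. This paper gives a necessary and sufficient condition for a layer to be contractive on a graph together with all of its lifts, which message passing cannot tell apart. The condition allows arbitrary matrix weights on directed, weighted and multi-relational graphs, and consists of one small matrix inequality per edge. For layers of width $C$, we prove that lifts with $N$ sheets attain the resulting Lipschitz constant up to a relative error $O(N^{-2/(2C-1)})$, whatever the size and degree of the graph, and that this rate is optimal up to an absolute constant. We then obtain a complete SVD recipe: clipping three local factors of the layer produces exactly the weights that satisfy the condition. The condition is exact for every Tanh layer, and for every ReLU layer whose units can all be active at once. This proviso cannot be removed, because the problem is undecidable for a single ReLU GraphConv layer with unrestricted weights.
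\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) are often applied to noisy or manipulated features, and often on graphs that were not seen in training. Contractive layers are a natural safeguard. If no layer enlarges a perturbation of the node features, then neither does the network, at any depth. The safeguard restricts the weights, so it is important to know which restrictions are really needed.

For dense networks, Lipschitz bounds can be certified by semidefinite programs \cite{fazlyab}, and the certified weights can be parameterized directly \cite{wang}. For GNNs, the sharpest tool is the frequency response, which gives the exact Lipschitz constant of a filter in one symmetric graph operator \cite{arghal}. The recent contraction conditions of \cite{gokhale} for recurrent graph networks also diagonalize a symmetric adjacency matrix. Directed edges and multiple relations rule out orthogonal diagonalization in general. For several non-commuting operators, \cite{velasco} gives upper bounds by summing the absolute values of the filter coefficients.

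Recently, Bechler-Speicher and Eliasof \cite{source} showed that a GCN layer \cite{kipf} is contractive if $\|W\|\|A\|\le1$, and that a GraphConv layer \cite{morris} is contractive if
\begin{equation}\label{eq:old}
\|W_1\|+\|W_2\|\,\|A\|\le 1 .
\end{equation}
They enforce these conditions by clipping the singular values of each weight matrix. The norm $\|A\|$ is the same for a graph and for each of its lifts (finite covering graphs), so their conditions certify contractivity on all lifts at once.

We determine exactly when this stronger property holds, for every one-hop layer. Theorem~\ref{thm:main} identifies the largest Lipschitz constant over all lifts with the value of a semidefinite program, and bounds the number of sheets needed to approach it. Theorem~\ref{thm:sharp} shows that this bound is optimal for every width and every number of sheets. As a consequence, we find the exact Lipschitz constant of directed and relational GraphConv, and of GraphSAGE, over all graphs of bounded degree. Theorem~\ref{thm:svd} turns the condition into an SVD recipe that excludes no admissible weights. Theorem~\ref{thm:undec} shows that no algorithm can extend the characterization to all degenerate ReLU layers.

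The closest mathematical results come from outside graph learning. Ruozzi and Tatikonda \cite{ruozzi} proved that a symmetric matrix with scalar entries and positive diagonal is positive definite on all lifts exactly when it is scaled diagonally dominant, and that two sheets suffice to test this. Our certificate is a block factor-width-two decomposition in the sense of \cite{zheng}. For matrix-weighted sums of unrelated permutations, a qualitative semidefinite formula follows from the factorization theorem for free unitaries \cite{haagerup,pisier} and the density of finite representations of free groups \cite{lubotzky}. Our proofs do not use these results. To our knowledge, the sharp rate, the exact recipe and the undecidability theorem are new.

\section{Characterizing Contractivity of GNN Layers}\label{sec:char}

We first derive the condition for a general layer, and then specialize it to popular architectures.

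\paragraph{Notations.}
Let $G=(V,E)$ be a finite simple graph without isolated nodes. Each edge gives two arcs, $uv$ and $vu$. Node features are column vectors $x_u\in\R^C$, so our weights are the transposes of those in \cite{source}. A \emph{linear layer} of width $C$ is a map
\[
(Lx)_u=B_ux_u+\sum_{v\sim u}W_{uv}x_v,\qquad B_u,W_{uv}\in\R^{C\times C}.
\]
The matrices $W_{uv}$ and $W_{vu}$ are unrelated. Directions, edge weights, relation types and self-loops are all encoded in the matrices. GraphConv is the case $B_u=W_1$, $W_{uv}=A_{uv}W_2$. We write $|\cdot|$ for the Euclidean norm, which is the Frobenius norm of the feature matrix. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. As in \cite{source}, \emph{contractive} means $1$-Lipschitz.

An \emph{$N$-lift} $H$ of $G$, or lift with $N$ sheets, is given by permutations $\pi_{uv}=\pi_{vu}^{-1}$ of $\{1,\dots,N\}$. Its nodes are the pairs $(u,i)$, and $(u,i)$ is joined to $(v,\pi_{uv}(i))$. The nodes with a given $u$ form a \emph{fibre}. The layer acts on $H$ with the same weights:
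\[
(L_Hx)_{u,i}=B_ux_{u,i}+\sum_{v\sim u}W_{uv}x_{v,\pi_{uv}(i)} .
\]
Let $\Lambda_N(L)$ be the maximum of $\|L_H\|$ over $N$-lifts, and let $\Lambda(L)=\sup_N\Lambda_N(L)$.

\begin{definition}[Lift-contractive layer]
A layer on $G$ is \emph{lift-contractive} if it is contractive on every lift of $G$.
\end{definition}

This is stronger than contractivity on $G$ alone. However, it is implied by every sufficient condition for contractivity that is unchanged under lifting. This includes \eqref{eq:old}. Indeed, if $a_u$ and $b_u$ are the norms of $x$ and $y$ on the fibre of $u$, then $\langle y,A_Hx\rangle\le b^\top Aa$, because $A$ has nonnegative entries. Hence $\|A_H\|\le\|A\|$, and vectors that are constant on fibres give equality. Moreover, on a class of graphs that is closed under lifts, such as all graphs of degree at most $d$, the two notions coincide.

\paragraph{Activations.}
Let $\sigma$ be a $1$-Lipschitz function applied entrywise. Call $\sigma\circ L$ \emph{nondegenerate} if there is an input $x^0$ such that $\sigma$ has derivative $1$ at every entry of $Lx^0$. For Tanh this always holds, with $x^0=0$. For ReLU and LeakyReLU it holds if some $Lx^0$ is entrywise positive, for instance if $L$ is invertible. Thus it holds for almost all GraphConv weights. At the input that copies $x^0$ to every sheet, the Jacobian of $\sigma\circ L_H$ is $L_H$. Therefore $\Lambda(L)\le1$ is always sufficient for $\sigma\circ L$ to be lift-contractive, and it is necessary for nondegenerate layers.

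\paragraph{General layers.}
We pair an input $x$ with an output direction $y$, and write $\xi_u=(x_u,y_u)\in\R^{2C}$. Define
\[
M_u=\begin{pmatrix}0&B_u^\top\\ B_u&0\end{pmatrix},\qquad
M_{uv}=\begin{pmatrix}0&W_{vu}^\top\\ W_{uv}&0\end{pmatrix}=M_{vu}^\top .
\]
On every lift we have
\begin{equation}\label{eq:form}
2\langle y,L_Hx\rangle=\sum_{u,i}\xi_{u,i}^\top M_u\xi_{u,i}
+2\sum_{\{u,v\}\in E}\sum_i\xi_{u,i}^\top M_{uv}\,\xi_{v,\pi_{uv}(i)},
\end{equation}
and the maximum of this form over $|\xi|=1$ is $\|L_H\|$. A \emph{certificate at level $\gamma$} is a family of symmetric $2C\times2C$ matrices $D_{uv}$, one per arc, such that
\begin{equation}\label{eq:cert}
\sum_{v\sim u}D_{uv}=\gamma I-M_u\quad(u\in V),\qquad
\begin{pmatrix}D_{uv}&-M_{uv}\\-M_{vu}&D_{vu}\end{pmatrix}\succeq0\quad(\{u,v\}\in E).
\end{equation}

\begin{theorem}[Exact contractivity condition]\label{thm:main}
Let $L$ be a linear layer of width $C$ on any graph, and put $\delta_N=N^{-2/(2C-1)}$.
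\begin{enumerate}
\item[(i)] $\Lambda(L)\le\gamma$ if and only if $L$ has a certificate at level $\gamma$. In particular, a nondegenerate layer $\sigma\circ L$ is lift-contractive if and only if \eqref{eq:cert} is feasible with $\gamma=1$.
\item[(ii)] For every $N\ge1$,
\[
\Lambda_N(L)\ge(1-384\,\delta_N)\,\Lambda(L).
\]
\end{enumerate}
\end{theorem}

Thus a layer with $\Lambda(L)>1+\varepsilon$, where $0<\varepsilon\le1$, is already expansive on a lift with $\lceil(768/\varepsilon)^{C-1/2}\rceil$ sheets.

The proof rounds a dual solution of \eqref{eq:cert} to a lift. We use the following standard fact, in which $+$ denotes the pseudoinverse. For $P,Q\succeq0$,
\begin{equation}\label{eq:block}
\begin{pmatrix}P&K\\K^\top&Q\end{pmatrix}\succeq0
\iff K=P^{1/2}ZQ^{1/2}\text{ for some }\|Z\|\le1,
\end{equation}
and one may then take $Z=(P^{1/2})^+K(Q^{1/2})^+$. We also need a point set that can be matched closely to each of its rotations. Its construction is a greedy quantization argument, as in \cite{chevallier}.

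\begin{lemma}[Matching rotated point sets]\label{lem:points}
There are unit vectors $p_1,\dots,p_N\in\R^{2C}$ such that for every orthogonal matrix $T$ some permutation $\pi$ satisfies
\[
\frac1N\sum_i\langle p_i,Tp_{\pi(i)}\rangle\ge1-384\,\delta_N .
\]
\end{lemma}

\begin{proof}
Let $n=2C$, let $\mu$ be the uniform probability measure on the unit sphere of $\R^n$, and let $\mathcal W$ be the quadratic Wasserstein distance. We first find points whose empirical measure $\nu$ satisfies $\mathcal W(\nu,\mu)^2\le192\,\delta_N$. For $n=2$, equally spaced points give $\pi^2N^{-2}$, which suffices.

Let $n\ge4$ and $0<r\le2$. Around the points of a maximal $r$-separated subset of the sphere, the open balls of radius $r/2$ are disjoint and lie in the shell with radii $1\pm r/2$. Hence the sphere is covered by at most
\[
\frac{(1+r/2)^n-(1-r/2)^n}{(r/2)^n}\le2n(1+2/r)^{n-1}\le(8/r)^{n-1}
\]
balls of radius $r$ centred on it. So $k$ such balls of radius $8k^{-1/(n-1)}$ suffice, for every $k\ge1$.

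Start with $\mu$ and proceed for $k=N,N-1,\dots,1$. At step $k$ the remaining measure has mass $k/N$, so one of the $k$ balls carries mass at least $1/N$. Remove exactly mass $1/N$ from that ball and transport it to the centre, which we call $p_k$. Since $2/(n-1)\le2/3$, the total cost is at most $\frac{64}N\sum_{k\le N}k^{-2/(n-1)}\le192\,\delta_N$.

As $\mu$ is invariant under $T$, the triangle inequality gives $\mathcal W(\nu,T\nu)^2\le768\,\delta_N$. By Birkhoff's theorem on doubly stochastic matrices, some optimal coupling is a permutation. Finally, $\langle p,p'\rangle=1-\frac12|p-p'|^2$ for unit vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Given a certificate, apply each edge inequality to $(\xi_{u,i},\xi_{v,\pi_{uv}(i)})$ and sum over the edges of $H$. By \eqref{eq:form}, the result is $\gamma|\xi|^2-2\langle y,L_Hx\rangle\ge0$. Hence $\Lambda(L)\le\gamma$.

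\emph{Duality.} For large $\gamma$, the choice $D_{uv}=(\gamma I-M_u)/\deg u$ is strictly feasible. Let $\gamma^*$ be the infimum of the feasible levels. It is attained, because $0\preceq D_{uv}\preceq\gamma I-M_u$ in every certificate. Every larger level is feasible too, by adding multiples of the identity. Both parts of the theorem therefore follow once we prove
\begin{equation}\label{eq:goal}
\Lambda_N(L)\ge(1-384\,\delta_N)\,\gamma^* .
\end{equation}

Strict feasibility gives strong duality, with the dual optimum attained. The dual variables are symmetric matrices $\Sigma_u$ with $\sum_u\tr\Sigma_u=1$, and for each edge a matrix
$\left(\begin{smallmatrix}\Sigma_u&\Gamma_{uv}\\\Gamma_{uv}^\top&\Sigma_v\end{smallmatrix}\right)\succeq0$.
The dual objective is $\sum_u\tr(M_u\Sigma_u)+2\sum_{\{u,v\}}\tr(M_{uv}^\top\Gamma_{uv})$. Maximizing over $\Gamma_{uv}$ with \eqref{eq:block} gives
\[
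\gamma^*=\max_{\Sigma_u\succeq0,\ \sum_u\tr\Sigma_u=1}\;
\underbrace{\sum_u\tr(M_u\Sigma_u)}_{\alpha}
+\underbrace{2\sum_{\{u,v\}\in E}\big\|\Sigma_u^{1/2}M_{uv}\Sigma_v^{1/2}\big\|_*}_{\beta}.
\]
Fix a maximizer. Conjugation by $\operatorname{diag}(I,-I)$ negates every $M_u$ and every $M_{uv}$. Applying it to all the $\Sigma_u$ therefore negates $\alpha$ and preserves $\beta$. By optimality, $\alpha\ge0$.

\emph{Rounding.} Let $n=2C$, take the points $p_i$ of Lemma~\ref{lem:points}, and let $\Theta_u$, $u\in V$, be independent Haar-distributed orthogonal $n\times n$ matrices. Define
\[
\xi_{u,i}=\sqrt{n/N}\;\Sigma_u^{1/2}\Theta_up_i .
\]
Then $\Ex\sum_i\xi_{u,i}\xi_{u,i}^\top=\Sigma_u$. Hence $\Ex|\xi|^2=1$, and the node terms of \eqref{eq:form} have expectation $\alpha$.

Fix an orientation $uv$ of each edge, and take a polar decomposition $\Sigma_u^{1/2}M_{uv}\Sigma_v^{1/2}=PO$, with $P\succeq0$ and $O$ orthogonal. Let $\pi_{uv}$ be the lexicographically first permutation that satisfies Lemma~\ref{lem:points} for $T=\Theta_u^\top O\Theta_v$. These permutations define a random $N$-lift $H$, and
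\[
\sum_i\xi_{u,i}^\top M_{uv}\,\xi_{v,\pi_{uv}(i)}
=\frac nN\sum_ip_i^\top(\Theta_u^\top P\Theta_u)\,Tp_{\pi_{uv}(i)} .
\]
Given $\Theta_u$, the matrix $T$ is Haar-distributed. So $T$ is independent of $\Theta_u$, and $\pi_{uv}$ depends only on $T$. Conditioning on $T$ therefore replaces $\Theta_u^\top P\Theta_u$ by its mean $\frac{\tr P}{n}I$. The expectation of the last display is thus at least $(1-384\,\delta_N)\tr P$, where $\tr P=\|\Sigma_u^{1/2}M_{uv}\Sigma_v^{1/2}\|_*$. Summing over edges,
\[
\Lambda_N(L)=\Lambda_N(L)\,\Ex|\xi|^2\ge\Ex\,2\langle y,L_Hx\rangle\ge\alpha+(1-384\,\delta_N)\beta .
\]
Since $\alpha\ge0$ and $\alpha+\beta=\gamma^*$, this proves \eqref{eq:goal}.
\end{proof}

\paragraph{Nonlinear messages.}
The theorem also applies to any layer $F(x)_u=\phi_u(x_u,(x_v)_{v\sim u})$ with continuously differentiable $\phi_u$. Such a layer is lift-contractive if and only if its Jacobian, at every input on every lift, has a certificate at level $1$. Sufficiency follows from the mean value inequality. For necessity, a lift of a lift of $G$ is a lift of $G$, and the lift of a Jacobian is the Jacobian at the copied input. Hence every Jacobian has $\Lambda\le1$. In this generality the certificate depends on the input.

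\paragraph{Weight sharing.}
Call a colouring of the nodes and arcs \emph{equitable} if it has two properties. First, the colour of $uv$ determines the colours of $u$ and of $vu$. Second, nodes of equal colour have equally many outgoing arcs of each colour. An example is the stable 1-WL colouring, with each arc coloured by the colours of its ends.

If $B_u$ and $W_{uv}$ depend only on colours, then the certificate can be chosen to depend only on colours. To see this, replace $D_{uv}$ by its average over the arcs of the same colour. Each constraint in \eqref{eq:cert} becomes the average of the old constraints over a colour class.

\paragraph{Directed and relational GraphConv.}
Let each arc have a type $r$ from a finite set, with the reverse of an arc of type $r$ having type $\bar r$. An undirected relation has $\bar r=r$, and a directed relation gives a pair $r\ne\bar r$. The sum-aggregation layer of relational GNNs \cite{schlichtkrull} reads
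\begin{equation}\label{eq:rel}
(Lx)_u=W_0x_u+\sum_rW_r\sum_{v:\ uv\text{ has type }r}x_v .
\end{equation}
GraphConv on directed graphs is the case of one directed relation with $W_{\bar r}=0$. Fix integers $d_r=d_{\bar r}\ge1$. Let $\mathcal G_d$ be the class of all typed graphs in which at most $d_r$ arcs of type $r$ leave each node. Write $M_0$ for the common value of $M_u$, and $M_r$ for the value of $M_{uv}$ on arcs of type $r$.

\begin{proposition}[Exact condition for relational GraphConv]\label{prop:rel}
The layer \eqref{eq:rel} has norm at most $\gamma$ on every graph in $\mathcal G_d$ if and only if there are symmetric $2C\times2C$ matrices $D_r$ with
\[
\sum_rd_rD_r=\gamma I-M_0,\qquad
\begin{pmatrix}D_r&-M_r\\-M_{\bar r}&D_{\bar r}\end{pmatrix}\succeq0\quad\text{for all }r .
\]
\end{proposition}

\begin{proof}
Given such matrices, $\gamma|\xi|^2-2\langle y,Lx\rangle$ is the sum of the edge forms and of the terms $(d_r-\deg_ru)\,\xi_u^\top D_r\xi_u$. All of these are nonnegative.

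Conversely, take a graph in which exactly $d_r$ arcs of each type $r$ leave every node. One is the Cartesian product of a complete graph on $d_r+1$ nodes for each undirected relation and a regular tournament on $2d_r+1$ nodes for each directed relation. Its lifts lie in $\mathcal G_d$, so Theorem~\ref{thm:main} gives a certificate at level $\gamma$. Colouring all nodes alike and arcs by type is equitable, and averaging gives the $D_r$.
\end{proof}

The size of this program does not depend on the number of nodes or on the degrees. It remains exact after Tanh. It remains exact after ReLU if $W_0+\sum_rd_rW_r$ is invertible, since a constant input then activates all units of the regular graph above.

The gain over \eqref{eq:old} is unbounded. With $k$ types, let $W_0$ and the matrices $d_rW_r$ be the $k+1$ coordinate projections of $\R^{k+1}$. The channels decouple, and the exact constant is $1$. The analogue $\|W_0\|+\sum_rd_r\|W_r\|$ of the bound in \eqref{eq:old} equals $k+1$.

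\paragraph{Undirected GraphConv and GraphSAGE.}
Two cases have closed forms. The first is the frequency-response argument of \cite{arghal}, applied to matrix weights. The second concerns the mean-aggregation layer $(Lx)_u=W_1x_u+\frac1{d_u}W_2\sum_{v\sim u}x_v$ of GraphSAGE \cite{hamilton}, where $d_u=\deg u$.

\begin{proposition}[Closed forms]\label{prop:closed}
For GraphConv with a symmetric adjacency matrix $A$,
\[
\|L\|=\max_{\lambda\in\{\lambda_{\min}(A),\lambda_{\max}(A)\}}\|W_1+\lambda W_2\|,\qquad
\Lambda(L)=\max_\pm\big\|W_1\pm\|A\|W_2\big\| .
\]
For GraphSAGE, the maximum of $\|L\|$ over undirected graphs of degree at most $d$ is $\|\Phi(\sqrt d)\|$, where
$\Phi(z)=\left(\begin{smallmatrix}W_1&zW_2\\z^{-1}W_2&W_1\end{smallmatrix}\right)$.
\end{proposition}

\begin{proof}
Diagonalizing $A$ splits GraphConv into the blocks $W_1+\lambda W_2$, whose norm is convex in $\lambda$. Every lift has its spectrum in $[-\|A\|,\|A\|]$, and the bipartite double cover has both endpoints as eigenvalues.

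For GraphSAGE, put $\hat x_u=x_u/\sqrt{d_u}$ and $\hat y_u=y_u/\sqrt{d_u}$. Then
\[
\langle y,Lx\rangle=\sum_{\{u,v\}\in E}\big\langle(\hat y_u,\hat y_v),\,\Phi(\sqrt{d_v/d_u})(\hat x_u,\hat x_v)\big\rangle .
\]
The matrices $\Phi(z)$, $\Phi(e^{i\theta}z)$ and $\Phi(1/z)$ are unitarily similar. By the maximum principle, $\|\Phi(z)\|\le\|\Phi(\sqrt d)\|$ for $d^{-1/2}\le|z|\le d^{1/2}$. Cauchy--Schwarz now gives the upper bound. It is attained on the star with $d$ leaves, by features that are constant on the leaves.
\end{proof}

\section{Implementing the Exact Condition}\label{sec:impl}

Theorem~\ref{thm:main} can be enforced by SVD alone, without solving a semidefinite program. The SVD is applied to factors of the layer. Attach four $C\times C$ matrices $S_{uv},R_{uv},F_{uv},T_{uv}$ to each arc, and define a layer by
\begin{equation}\label{eq:factor}
B_u=\sum_{v\sim u}R_{uv}F_{uv}S_{uv},\qquad W_{uv}=R_{uv}T_{uv}S_{vu}.
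\end{equation}
Its \emph{factors} are the block column $S_u=(S_{uv})_{v\sim u}$, the block row $R_u=(R_{uv})_{v\sim u}$, and the edge matrix
\[
E_{uv}=\begin{pmatrix}F_{uv}&T_{uv}\\T_{vu}&F_{vu}\end{pmatrix}.
\]
Let $\clip(Z)$ be $Z$ with each singular value $s$ replaced by $\min(s,1)$, as in \cite{source}. With $h(t)=\max(1,t)^{-1/2}$, we have $\clip(Z)=Zh(Z^\top Z)=h(ZZ^\top)Z$. So clipping commutes with permuting blocks. In particular, it does not depend on the orientation of an edge, and it preserves sharing across an equitable colouring.

\begin{theorem}[SVD implements the exact condition]\label{thm:svd}
The layers obtained from arbitrary factors by clipping every $S_u$, $E_{uv}$ and $R_u$ and applying \eqref{eq:factor} are exactly the linear layers with $\Lambda(L)\le1$. The same holds when both factors and weights are shared across an equitable colouring. Moreover, every linear layer has factors whose clipping gives a nearest lift-contractive linear layer in the norm $\Lambda$.
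\end{theorem}

\begin{proof}
On any lift, \eqref{eq:factor} writes $L_H$ as a product of three block diagonal maps. The first applies $S_u$ at each node and places the results on its outgoing arcs. The second applies $E_{uv}$ to the two arcs of each edge. The third applies $R_u$ to the outgoing arcs of each node. Hence
\begin{equation}\label{eq:prod}
\Lambda(L)\le\max_u\|R_u\|\cdot\max_{uv}\|E_{uv}\|\cdot\max_u\|S_u\| ,
\end{equation}
and clipped factors give $\Lambda(L)\le1$.

Now let $L$ be any layer, and put $\gamma=\Lambda(L)$. The case $L=0$ is trivial, so assume $\gamma>0$. Take a certificate at level $\gamma$, depending only on colours if a colouring is given. Since $D_{uv}\succeq0$, we can write
\[
D_{uv}=\begin{pmatrix}\gamma S_{uv}^2&-B_{uv}^\top\\-B_{uv}&\gamma R_{uv}^2\end{pmatrix},\qquad S_{uv},R_{uv}\succeq0 .
\]
The node constraints say that $S_u^\top S_u=R_uR_u^\top=I$ and $\sum_vB_{uv}=B_u$. In the order $(y_u,y_v,x_u,x_v)$, the edge constraint reads
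\[
\begin{pmatrix}\gamma(R_{uv}\oplus R_{vu})^2&-K\\-K^\top&\gamma(S_{uv}\oplus S_{vu})^2\end{pmatrix}\succeq0,
\qquad K=\begin{pmatrix}B_{uv}&W_{uv}\\W_{vu}&B_{vu}\end{pmatrix}.
\]
Set $F_{uv}=R_{uv}^+B_{uv}S_{uv}^+$ and $T_{uv}=R_{uv}^+W_{uv}S_{vu}^+$. By \eqref{eq:block}, we have $K=(R_{uv}\oplus R_{vu})E_{uv}(S_{uv}\oplus S_{vu})$ and $\|E_{uv}\|\le\gamma$. So \eqref{eq:factor} holds, with factors that depend only on colours.

If $\gamma\le1$, clipping leaves these factors unchanged, and the recipe returns $L$. If $\gamma>1$, it changes only the $E_{uv}$, each by at most $\gamma-1$ in norm. By \eqref{eq:prod}, the clipped layer $\tilde L$ satisfies $\Lambda(L-\tilde L)\le\gamma-1$. By the triangle inequality, no layer with $\Lambda\le1$ is closer to $L$.
\end{proof}

\paragraph{Contractive relational GraphConv.}
Train four unconstrained matrices $S_r,R_r,F_r,T_r$ per type, and compute
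\begin{gather*}
\tilde S_r=S_r\,h\Big(\sum_qd_qS_q^\top S_q\Big),\qquad
\tilde R_r=h\Big(\sum_qd_qR_qR_q^\top\Big)R_r,\qquad
\begin{pmatrix}\tilde F_r&\tilde T_r\\\tilde T_{\bar r}&\tilde F_{\bar r}\end{pmatrix}
=\clip\begin{pmatrix}F_r&T_r\\T_{\bar r}&F_{\bar r}\end{pmatrix},\\
W_0=\sum_rd_r\tilde R_r\tilde F_r\tilde S_r,\qquad W_r=\tilde R_r\tilde T_r\tilde S_{\bar r}.
\end{gather*}
This takes $O(C^3)$ operations per type, and the forward pass is still \eqref{eq:rel}. Apply Theorem~\ref{thm:svd} to the regular graph in the proof of Proposition~\ref{prop:rel}. It shows that these formulas produce exactly the weights for which \eqref{eq:rel} is contractive on all of $\mathcal G_d$.

\paragraph{Contractive undirected GraphConv.}
Here two SVDs suffice. Put $Z_\pm=\clip(W_1\pm\|A\|W_2)$ and
\[
\tilde W_1=\frac{Z_++Z_-}{2},\qquad\tilde W_2=\frac{Z_+-Z_-}{2\|A\|}.
\]
By Proposition~\ref{prop:closed}, the new weights satisfy $\Lambda\le1$, and weights that already satisfied it are unchanged.

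\section{Testing Contractivity}\label{sec:test}

We now show that neither the number of sheets nor the nondegeneracy assumption in Theorem~\ref{thm:main} is an artifact of the proof.

\paragraph{The number of sheets.}
For symmetric scalar matrices, two sheets decide positivity on all lifts \cite{ruozzi}. For GNN layers, even a small fixed accuracy requires exponentially many sheets in the width.

\begin{theorem}[The rate is optimal]\label{thm:sharp}
For all $C,N\ge1$ there is a linear layer of width $C$ on a hypercube graph with $\Lambda(L)=1$ and $\Lambda_N(L)\le1-2^{-14}\delta_N$. Consequently, over all graphs and all nonzero layers of width $C$,
\[
2^{-14}\,N^{-2/(2C-1)}\le\sup_L\Big(1-\frac{\Lambda_N(L)}{\Lambda(L)}\Big)\le384\,N^{-2/(2C-1)} .
\]
\end{theorem}

\begin{proof}
We regard $\mathbb C^C$ as $\R^n$, where $n=2C$, with inner product $\langle\zeta',\zeta\rangle=\operatorname{Re}(\zeta'^*\zeta)$. The layer will have norm close to $1$ only if the features in the fibres are nearly invariant under the unitary group.

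\emph{Step 1: unitaries that move every small set.} Let $r=N^{-1/(n-1)}$, so that $r^2=\delta_N$. An open ball of radius $r\le1$ meets the unit sphere inside a cap of angular radius $\arcsin r$. The area of this cap is proportional to $r^{n-1}\int_0^1s^{n-2}(1-r^2s^2)^{-1/2}ds$, so it is at most $r^{n-1}$ times the area of a hemisphere. Hence $N$ such balls cover at most half of the sphere.

Let $Z$ be a Haar unitary, $\zeta$ a unit vector and $Y$ a nonempty set of at most $N$ points. Since $Z\zeta$ is uniform on the sphere, $\Ex\dist(Z\zeta,Y)^2\ge r^2/2$. Rounding $Z$ to a finite $(r/5)$-net of the unitary group changes the distance by at most $r/5$, and $1/\sqrt2-1/5>1/2$. We obtain unitaries $Z_1,\dots,Z_m$ and positive weights $\theta_k$ with sum $1$ such that, after rescaling,
\begin{equation}\label{eq:move}
\sum_k\theta_k\dist(Z_k\zeta,Y)^2\ge\tfrac14\delta_N|\zeta|^2
\quad\text{for all $\zeta$ and all such $Y$.}
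\end{equation}

\emph{Step 2: edge forms.} Let $V_k$ be a unitary sixteenth root of $Z_k$ with $\|V_k-I\|\le\pi/16$, and put $U_k=iV_k$. Then $U_k^{16}=Z_k$. The entrywise real part $P_k=\operatorname{Re}U_k=\operatorname{Re}(i(V_k-I))$ has norm less than $1/4$. Define the real-linear map
\[
K_k\zeta=\zeta+2P_kU_k^\top\bar\zeta .
\]
The matrix $2P_kU_k^\top=U_kU_k^\top+I$ is complex symmetric, so $K_k$ is self-adjoint on $\R^n$. It satisfies $\frac12I\preceq K_k\preceq\frac32I$ and $K_kU_k\zeta=U_k\zeta+2P_k\bar\zeta$.

Let $\omega=e^{i\pi/3}$. For real vectors $x,x'$,
\begin{equation}\label{eq:iso}
\langle\omega x',K_kU_k\,\omega x\rangle=(1+2\operatorname{Re}\bar\omega^2)\,x'^\top P_kx=0,
\end{equation}
and the same holds with $\bar\omega$ in place of $\omega$.

\emph{Step 3: the layer.} Let $G$ have node set $\mathbb Z_4^m$ and edges $\{u,u+e_k\}$. This is the hypercube of dimension $2m$. On a lift $H$, let $\phi_k$ be the permutation of the nodes that follows the lifted arcs from $u$ to $u+e_k$. For a signal $\zeta$ with values in $\mathbb C^C$, put
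\[
q_H(\zeta)=\sum_k\theta_k\sum_{w\in V(H)}\big\langle\zeta_{\phi_kw}-U_k\zeta_w,\;K_k(\zeta_{\phi_kw}-U_k\zeta_w)\big\rangle\ge0 .
\]
The node terms of this form are $\langle\zeta_w,D\zeta_w\rangle$, where $D=\sum_k\theta_k(K_k+U_k^{-1}K_kU_k)$ lies between $I$ and $3I$.

Write $\zeta_w=\omega x_w+\bar\omega y_w$ with $x_w,y_w$ real. By \eqref{eq:iso}, the terms of $q_H$ that couple adjacent nodes are bilinear in $x$ and $y$. So $q_H$ is the sum of $\sum_w(x_w^\top D_1x_w+y_w^\top D_2y_w)$ and a bilinear form in $x$ and $y$, where $I\preceq D_1,D_2\preceq3I$. The bilinear form couples only equal or adjacent nodes, and its coefficients depend only on their images in $G$. With $\hat x_w=D_1^{1/2}x_w$ and $\hat y_w=D_2^{1/2}y_w$, there is thus one linear layer $L$ on $G$ such that, on every lift,
\[
q_H(\zeta)=|\hat x|^2+|\hat y|^2-2\langle\hat y,L_H\hat x\rangle .
\]
Since $|\zeta|^2=|x|^2+|y|^2-\langle x,y\rangle$, we obtain
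\begin{equation}\label{eq:gap}
1-\|L_H\|=\min_{\zeta\ne0}\frac{q_H(\zeta)}{|\hat x|^2+|\hat y|^2},\qquad
\tfrac23|\zeta|^2\le|\hat x|^2+|\hat y|^2\le6|\zeta|^2 .
\end{equation}

\emph{Step 4: large and small lifts.} As $q_H\ge0$, we have $\Lambda(L)\le1$. For any $N'$, place the $N'$ points of Lemma~\ref{lem:points} in every fibre, and match the fibres in direction $k$ by the permutation for $T=U_k^{-1}$. This gives $q_H(\zeta)\le\frac32\cdot768\,\delta_{N'}|\zeta|^2$. Letting $N'\to\infty$ in \eqref{eq:gap} shows that $\Lambda(L)=1$.

Now let $H$ be an $N$-lift. The map $(\mathcal T_k\zeta)_w=U_k^{-1}\zeta_{\phi_kw}$ is an isometry, so $|\mathcal T_k^{16}\zeta-\zeta|\le16|\mathcal T_k\zeta-\zeta|$. Therefore
\[
q_H(\zeta)\ge\frac12\sum_k\theta_k|\mathcal T_k\zeta-\zeta|^2
\ge\frac1{512}\sum_w\sum_k\theta_k\big|\zeta_{\phi_k^{16}w}-Z_k\zeta_w\big|^2 .
\]
Every node $\phi_k^{16}w$ lies in the fibre of $w$. Apply \eqref{eq:move} with $Y$ the set of values of $\zeta$ on that fibre. This gives $q_H(\zeta)\ge\delta_N|\zeta|^2/2048$, and \eqref{eq:gap} yields $1-\|L_H\|\ge\delta_N/12288\ge2^{-14}\delta_N$.
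\end{proof}

\paragraph{Degenerate ReLU layers.}
For nondegenerate layers with rational weights, Theorem~\ref{thm:main} reduces lift-contractivity to semidefinite feasibility, which is decidable. If the units cannot all be active together, the Lipschitz constant depends on which activation patterns occur. It is known that Lipschitz constants of two-layer ReLU networks are NP-hard to compute \cite{virmaux}, and that satisfiability for multi-layer ReLU GNNs is undecidable \cite{benedikt}. The next theorem needs only the single bias-free layer studied in \cite{source}.

\begin{theorem}[No exact test for all ReLU layers]\label{thm:undec}
It is undecidable, given square rational matrices $W_1,W_2$, whether the GraphConv layer
$x\mapsto\big(\mathrm{ReLU}(W_1x_u+W_2\sum_vA_{uv}x_v)\big)_u$
is lift-contractive on the directed triangle. Contractivity on all directed cycles is also undecidable.
\end{theorem}

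\begin{proof}
We reduce from emptiness of probabilistic automata. An instance consists of rational row-stochastic matrices $P_1,\dots,P_m$, a rational probability vector $b$ and a $0$--$1$ vector $f$. Put $a=f-\frac12\mathbf 1$. A word $j_1\dots j_\ell$, with $\ell\ge0$, is \emph{accepted} if $b^\top P_{j_\ell}\cdots P_{j_1}a>0$. Whether some word is accepted is undecidable. This goes back to Nasu and Honda; see \cite[Theorem~1]{rote}.

We construct a layer that is contractive on all directed cycles if no word is accepted, and is otherwise expansive on a cycle whose length is divisible by $3$. This proves both claims, since the lifts of the triangle are the disjoint unions of such cycles.

\emph{Step 1: modes.} A node carries a scalar $s$ and a vector $c=(z,\tau,\rho,t_0,\dots,t_m)$, where $z$ has the dimension of $a$ and the other entries are scalars. Primes denote the features of the next node on the cycle. Define the modes
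\begin{align*}
\text{mode }0:&\quad b^\top z>\tau,\quad\rho>0,\quad\|z'-\rho a\|_\infty<\tau',\\
\text{mode }j\ge1:&\quad\|z'-P_jz\|_\infty<\tau'-\tau .
\end{align*}
Mode $j$ says that $g>0$ for every $g$ in a finite set $\mathcal I_j$ of rational linear forms.

Suppose that consecutive nodes satisfy the modes $0,j_1,\dots,j_\ell,0$, with all $j_k\ge1$. Let $\rho$ be the value at the first node. The $P_j$ do not increase the $\ell_\infty$ norm, so by induction the last node satisfies $\|z-\rho P_{j_\ell}\cdots P_{j_1}a\|_\infty<\tau$. That node also has $b^\top z>\tau$. Hence the word $j_1\dots j_\ell$ is accepted.

\emph{Step 2: the layer.} The \emph{guards} are the forms $g+t_j$ for $g\in\mathcal I_j$, and the forms $(t_j+t_k)/2$ for $j<k$. The \emph{selectors} are the forms $-t_j$. Let $\eta>0$ be a rational number, fixed below. The output units apply ReLU to the following forms:
\begin{itemize}
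\item $\eta g+s$ and $\eta g-s$ for each guard $g$, each repeated $26(m+1)$ times;
\item $-\eta t_j+s$ and $-\eta t_j-s$, each repeated $13$ times for $j=0$ and $10$ times for $j\ge1$;
\item $s+s'$ and $-s-s'$, each repeated $4$ times;
\item $s$ and $-s$, each repeated $p$ times.
\end{itemize}
Here $p\ge0$ is chosen so that $\gamma^2=\kappa+38+p$ is a perfect square, where $\kappa$ is the number of guard units. We show that this map is $\gamma$-Lipschitz on all cycles if no word is accepted, and fails to be on a cycle of length divisible by $3$ otherwise. Dividing the weights by $\gamma$ and padding them with zeros then gives $W_1$ and $W_2$.

The map is continuous and piecewise linear. Its Lipschitz constant is therefore the largest norm of its Jacobian $J$ at inputs where none of the listed forms vanishes. Fix such an input, and let $\kappa+\beta_i$ be the number of active guard and selector units at node $i$.

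If a guard unit is inactive, then $\beta_i\le0$. If all guard units are active, then $\eta(t_j+t_k)>2|s|$ for $j\ne k$. An active unit of selector $j$ requires $\eta t_j<|s|$, so at most one selector has active units. Each node is therefore of one of three kinds:
\begin{itemize}
\item a \emph{reset}, where all units of the guards and of selector $0$ are active, and $\beta_i=26$;
\item a \emph{step}, where all units of the guards and of one selector $j\ge1$ are active, and $\beta_i=20$;
\item \emph{invalid}, with $\beta_i\le13$.
\end{itemize}
At a reset or a step, the selected $t_j$ is negative and the guards are positive, so mode $j$ holds.

For a perturbation $\dot x=(\dot c,\dot s)$, expanding the squares gives
\begin{equation}\label{eq:energy}
\gamma^2|\dot x|^2-|J\dot x|^2=\gamma^2|\dot c|^2+\sum_i\Big[(30-\beta_i)\dot s_i^2-8\dot s_i\dot s_{i+1}-2\eta\dot s_i\psi_i-\eta^2\chi_i\Big].
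\end{equation}
Here $\psi_i$ is a linear form and $\chi_i$ a quadratic form in $(\dot c_i,\dot c_{i+1})$. Both are determined by the activation pattern at $i$ and do not involve $\eta$. At resets and steps $\psi_i=0$, because the active guard and selector units come in pairs with opposite signs of $s$. There are finitely many patterns at a node, so we can compute an integer $\Gamma\ge1$ with $\sum_i(\psi_i^2+\chi_i)\le\Gamma|\dot c|^2$ for all cycles and all patterns. We set $\eta=1/\Gamma$.

\emph{Step 3: no word is accepted.} At invalid nodes, use $2\eta|\dot s_i\psi_i|\le\dot s_i^2+\eta^2\psi_i^2$. Then \eqref{eq:energy} is at least
\[
Q(\dot s)=\sum_i\big(\alpha_i\dot s_i^2-8\dot s_i\dot s_{i+1}\big),
\]
where $\alpha_i$ is $4$ at resets, $10$ at steps and $16$ at invalid nodes. We choose an auxiliary orientation of each edge and bound its term by $8|\dot s_{\rm tail}\dot s_{\rm head}|\le2\dot s_{\rm tail}^2+8\dot s_{\rm head}^2$.

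If there is no reset, orient the edges cyclically. Every node is then charged $10\le\alpha_i$. Otherwise, by Step 1, there is an invalid node between each reset and the next one (which may be the same node). Choose one in each such segment, and orient the edges of the segment towards it. Resets are charged $4$, the chosen nodes $16$, and all other nodes $10$. In both cases $Q\ge0$, so $\|J\|\le\gamma$.

\emph{Step 4: a word $j_1\dots j_\ell$ is accepted.} Let $n=\ell+1$. On the cycle of length $3n$, take the $n$-periodic input with
\[
z_i=P_{j_{i-1}}\cdots P_{j_1}a,\qquad\tau_i=\frac{i}{2n}\,b^\top z_n,\qquad\rho_i=1\qquad(1\le i\le n).
\]
Node $i<n$ satisfies mode $j_i$, and node $n$ satisfies mode $0$. At each node, take the $t_j$ of its mode slightly negative, the other $t_k$ large, and $s$ positive and small. Then no unit has a vanishing form, node $n$ is a reset, and the nodes $1,\dots,n-1$ are steps.

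Take $\dot c=0$ and $\dot s_i=2^{-i}+2^{i-n}$ for $0\le i\le n$, extended periodically. Then \eqref{eq:energy} equals
\[
Q(\dot s)=\sum_i\dot s_i\,(\alpha_i\dot s_i-4\dot s_{i-1}-4\dot s_{i+1}).
\]
The bracket is $0$ at steps and $-12\cdot2^{-n}$ at resets. Hence $Q(\dot s)<0$ and $\|J\|>\gamma$.
\end{proof}

\section{Summary}

We replaced the sufficient conditions of \cite{source} by an exact semidefinite condition for contractivity on all lifts of a graph, and on all relational graphs with given degree bounds. Lifts with $N$ sheets approach the exact constant at the optimal rate $N^{-2/(2C-1)}$, and clipping the singular values of three local factors reaches every admissible layer. The characterization covers all nondegenerate layers, and no algorithm can extend it to all ReLU layers.

\end{document}
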